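# Exact crosstalk limits for lossless power systems with voltage droop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niehues, Delabays, Büttner and Hellmann showed that a lossless grid of inverters with $V$–$q$ droop is stable if every droop coefficient exceeds a local bound and every inverter has a strictly accretive transfer matrix. We ask which inverters this droop bound actually stabilizes. We keep their model, with quasi-static lines, exact droop and an inverter at every bus. We call a finite set of inverter types compatible if every mixture of them, at arbitrary positive gains, is stable on every grid that satisfies the bound strictly. We give a frequency-wise condition that is necessary and sufficient for compatibility to hold and to survive small perturbations of the transfer matrices. It is strictly weaker than accretivity, because the droop bound implies a second network inequality besides passivity. For constant gain matrices we decide compatibility itself in closed form. Subject to two sign conditions, each type defines an interval, and the types are compatible exactly when their intervals intersect. Necessity is proved by constructing unstable grids with a flat voltage profile and arbitrarily small line angles.

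## I. Introduction

A decentralized stability certificate consists of a requirement on the network and a requirement on each device. For grid-forming inverters with $V$–$q$ droop, Niehues et al. [1] found a particularly simple pair. The droop coefficient of each bus has to exceed a bound computed from its adjacent lines. The $2\times2$ transfer matrix of each inverter has to be strictly accretive, that is, to have a positive definite Hermitian part. The second requirement limits the *crosstalk* from active power to voltage amplitude and from reactive power to frequency.

The network side has since been clarified. Wang et al. [2] gave a line-wise certificate for filtered droop control. Bačić et al. [3] proved that, for output-strictly passive devices, stability is equivalent to definiteness of the droop-shifted power flow Jacobian modulo phase shifts. Like the related certificate [4], these results use passivity of the loop-shifted devices. Yet the simulations in [1] show stable settings beyond the crosstalk limit when the two cross-couplings are very different.

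There are established ways to relax passivity. They include the small phase theorem [5], gain–phase conditions with loop transformations [6], [7], and multipliers shared by all components [8], [9]. Gorbunov et al. [10] optimize such multipliers by semidefinite programming. For devices with coupled frequency and voltage channels, these methods give sufficient conditions. Failure to find a multiplier in a chosen class does not show that an unstable grid exists.

In this paper we fix the model and droop bound of [1], allow arbitrary positive device gains, and determine what has to be asked of the devices. We identify an explicit family of triangular multipliers that is valid on every grid obeying the bound. We then prove that the family is complete: if no member of it works even with a non-strict inequality, then one of these grids is unstable. For generalized droop control this yields the exact stability region, which contains matrices that have no phase in the sense of [5]. To our knowledge, neither this family nor the converse has appeared before.

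The sufficiency proof follows the multiplier and homotopy method of [9]–[11]. The converse is in the tradition of converse passivity and multiplier theorems [12]–[14], in which the destabilizing environment is chosen from a large abstract class. Here it has to be a power grid at an operating point, and building it is the main work. The strategy of assembling a prescribed response from elementary networks is borrowed from network synthesis, as in [15].

## II. Statement of the main result

We consider a connected lossless grid with $N\ge2$ buses and line susceptances $B_{nm}>0$. The operating point has amplitudes $V_n^\circ>0$ and line angles $\theta_{nm}=\varphi_n^\circ-\varphi_m^\circ$, and the set points match it. As in [1], the relative amplitude velocity $\varrho_n=\dot V_n/V_n$ and the frequency deviation $\omega_n=\dot\varphi_n$ respond to $\hat q_n=q_n+\alpha_nV_n$ and $p_n$ through

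$$
\begin{bmatrix}\varrho_n\\ \omega_n\end{bmatrix}=-T_n(s)\begin{bmatrix}\Delta\hat q_n\\ \Delta p_n\end{bmatrix}.\tag{1}
$$

We call the grid *admissible* if $|\theta_{nm}|<\pi/2$ on all lines and, at every bus,

$$
\alpha_n>\alpha_n^{\rm th}:=2\sum_{m\sim n}B_{nm}\Big(\frac{V_m^\circ}{\cos\theta_{nm}}-V_n^\circ\Big).\tag{2}
$$

This is the bound of [1]. We take it strictly because equality at all buses of a tree produces a second zero eigenvalue.

A *fleet* $\mathcal F$ is a finite nonempty set of real-rational, proper transfer matrices

$$
T=\begin{bmatrix}a&b\\ c&d\end{bmatrix}
$$

with internally stable realizations. The entries $b$ and $c$ are the crosstalk. A grid is equipped from $\mathcal F$ by giving each bus a matrix $T_n=g_nT$, with any $T\in\mathcal F$ and any gain $g_n>0$. The gains account for different device ratings.

The equipped grid is *stable* if its Jacobian has a simple zero eigenvalue, belonging to the global phase shift, and all other eigenvalues have negative real part. The fleet is *compatible* if every admissible grid equipped from it is stable. It is *robustly compatible* if there is an $\varepsilon>0$ such that every fleet whose members each lie within $H_\infty$ distance $\varepsilon$ of $\mathcal F$ is compatible.

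By a *multiplier* we mean a matrix

$$
\Pi=e^{-j\psi}\begin{bmatrix}1&0\\ \kappa&1\end{bmatrix},\qquad \psi\in[0,\pi],\quad \kappa\in\mathbb C,\quad|\kappa|\le2\sin\psi.\tag{3}
$$

With $\operatorname{Her}M=(M+M^\dagger)/2$, we use the sign condition

$$
a(0)>0,\quad\det T(0)>0\qquad\text{for all }T\in\mathcal F,\tag{4}
$$

and the following condition at a frequency $\Omega$:

$$
\text{some multiplier }\Pi\text{ satisfies }\operatorname{Her}\big(\Pi\,T(j\Omega)\big)\succ0\text{ for all }T\in\mathcal F.\tag{5}
$$

The multiplier may depend on $\Omega$ in any way. The *weak form* of (5) has $\succeq$ in place of $\succ$.

**Proposition 1 (Compatible fleets).** *A fleet is robustly compatible if and only if (4) holds and (5) holds for all $\Omega\in[0,\infty]$. Moreover:*

*(a) If (4) holds and (5) holds for all $\Omega\in(0,\infty)$, the fleet is compatible.*

*(b) If (4) fails, the fleet is not compatible. If (4) holds but the weak form of (5) fails at some $\Omega\in(0,\infty)$, then some admissible grid equipped from the fleet has an eigenvalue with positive real part. For any $\theta_0>0$, this grid can be chosen with all $V_n^\circ=1$ and all $|\theta_{nm}|\le\theta_0$.*

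*Proof.* See Appendix D. ∎

The device conditions of [1] are (5) with $\Pi=I$, and they imply (4). The small phase theorem, applied in the variables of (1), corresponds to $\kappa=0$. The additional freedom is $\kappa$, which mixes the amplitude response into the frequency response. Once a multiplier has been agreed for each frequency, every device can be tested on its own.

The origin of $\kappa$ is the following. Write $x_n=\Delta V_n/V_n^\circ$ and $y_n=\Delta\varphi_n$. We show that every admissible grid satisfies

$$
\sum_n\big(\overline{\Delta\hat q_n}\,x_n+\overline{\Delta p_n}\,y_n\big)\;\ge\;2\,\Big|\sum_n\overline{\Delta p_n}\,x_n\Big|.\tag{6}
$$

Passivity only says that the left-hand side is real and nonnegative. The stronger statement holds because, under (2), each line resists an amplitude difference at least as stiffly as a phase difference.

Section III evaluates Proposition 1 for two model classes. Section IV shows how additional droop permits additional crosstalk, Section V treats uniform losses, and Section VI concludes. All proofs are in the appendices.

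## III. Concrete systems

### A. Generalized droop

For the generalized droop laws of [1], $T$ is a constant real matrix, with $(a,b,c,d)=(C_q^V,C_p^V,C_q^\omega,C_p^\omega)$. If $\det T>0$, the set

$$
\mathcal I(T)=\big\{z\in\mathbb R:\ (b-c-2az)^2\le4(1-z^2)\det T\big\}\tag{7}
$$

is a closed, possibly empty, subinterval of $[-1,1]$.

**Proposition 2 (Interval criterion).** *A fleet of constant matrices is compatible if and only if (4) holds and the intervals $\mathcal I(T)$, $T\in\mathcal F$, have a common point. In particular, a single type is compatible if and only if*

$$
a>0,\qquad ad>bc,\qquad (b+c)^2\le4a(a+d).\tag{8}
$$

*If only the last inequality fails, there is already an unstable admissible grid whose graph is a path.*

Intervals that meet pairwise have a common point. A fleet of constant matrices is therefore compatible as soon as any two of its types are.

The crosstalk condition of [1] is $(b+c)^2<4ad$, which says that $0$ is an interior point of $\mathcal I(T)$. For a single type, (8) replaces $4ad$ by $4a(a+d)$. In the setting $a=d=1$ of Fig. 3 in [1], the strip $|b+c|<2$ grows to the exact region

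$$
|b+c|\le2\sqrt2,\qquad bc<1.
$$

As an example, take

$$
T_1=\begin{bmatrix}1&5/2\\0&1\end{bmatrix},\qquad \mathcal I(T_1)=\Big[\tfrac{5-\sqrt7}{8},\tfrac{5+\sqrt7}{8}\Big]\approx[0.29,\,0.96].
$$

The numerical range of $T_1$ is the disc of radius $5/4$ about $1$, so $T_1$ is not sectorial. It is nevertheless stable on every admissible grid.

The conventional controller $\operatorname{diag}(1,d)$ has the interval $|z|\le\sqrt{d/(1+d)}$. Hence $T_1$ can be mixed freely with $\operatorname{diag}(1,1)$, but not with $\operatorname{diag}(1,1/20)$. Letting $d\to0$ also gives a converse to [1]: a constant matrix satisfying (4) is compatible with *every* positive diagonal controller exactly when $(b+c)^2\le4ad$.

### B. Third-order models

We next take the droop inverter of [16] and feed its frequency deviation into the voltage loop, in the manner of a power system stabilizer:

$$
\tau\dot\omega=-\omega-k\,\Delta p,\qquad \varrho=-a\,\Delta\hat q+\beta\omega.\tag{9}
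$$

Here $a,k,\tau>0$ and $\beta\in\mathbb R$. Let $\Lambda=a/k$.

**Proposition 3 (Stabilizer gain).** *The single type (9) is compatible if $|\beta|<\beta^*$ and is not compatible if $|\beta|>\beta^*$, where*

$$
\beta^*=\begin{cases}2\sqrt\Lambda,&\Lambda\le1/4,\\[2pt] 2\Lambda+1/2,&\Lambda\ge1/4.\end{cases}
$$

Accretivity certifies only $|\beta|<2\sqrt\Lambda$, and no multiplier with $\kappa=0$ does better. This is sharp for a slow voltage loop. For a fast voltage loop, the true limit grows linearly in $\Lambda$.

## IV. Additional droop

Condition (8) has to protect grids whose droop is arbitrarily close to the bound. A margin in (2) permits more crosstalk. Let $p_{nm}^\circ=B_{nm}V_n^\circ V_m^\circ\sin\theta_{nm}$ be the active power flow on a line.

**Proposition 4.** *Let $\gamma\ge0$, and let $T$ be a constant matrix with $a>0$, $ad>bc$ and $(b+c)^2\le4(1+\gamma)a(a+d)$. An admissible grid equipped from $\{T\}$ is stable if, at every bus,*

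$$
V_n^\circ(\alpha_n-\alpha_n^{\rm th})>2\gamma\sum_{m\sim n}p^\circ_{nm}\tan\theta_{nm}.\tag{10}
$$

Every constant matrix with positive $a$, trace and determinant is thus covered by a local droop bound. The additional droop is of second order in the line angles. For $\gamma>0$ we claim sufficiency only.

## V. Lossy lines

Suppose that all lines have the same ratio $R/X$. The injections are then $(q_n,p_n)^\top=O\,(q_n',p_n')^\top$, where

$$
O=\begin{bmatrix}1&-R/X\\ R/X&1\end{bmatrix}
$$

and $q_n',p_n'$ are the injections of the lossless grid with $B_{nm}=X_{nm}/(R_{nm}^2+X_{nm}^2)$. The adapted droop law of [1],

$$
\begin{bmatrix}\varrho_n\\ \omega_n\end{bmatrix}=-\tilde T_n\left(\begin{bmatrix}\Delta q_n\\ \Delta p_n\end{bmatrix}+O\begin{bmatrix}\alpha_n\Delta V_n\\0\end{bmatrix}\right),
$$

is (1) for that lossless grid with $T_n=\tilde T_nO$. All our results carry over to this law, including the converses.

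For example, let $R/X=1$ and $\tilde T=\operatorname{diag}(1,k)$ with $k>0$. Accretivity requires $3-2\sqrt2<k<3+2\sqrt2$. By (8), the exact range is $0<k\le3+2\sqrt3$, so the lower limit disappears.

## VI. Discussion and Conclusion

The droop bound of [1] guarantees more than passivity of the network, and Proposition 1 shows that (6) accounts for all of the surplus. No other argument can certify further fleets robustly on the same class of grids and gains.

The surplus depends on the particular bound (2) and does not follow from semidefiniteness of the Jacobian. Take one unloaded line with $B_{12}=V_1^\circ=V_2^\circ=1$, $\alpha_1=1$ and $\alpha_2=-1/2$. The left-hand side of (6) is $|y_1-y_2|^2+2|x_1-x_2/2|^2\ge0$. Still, (6) fails at $x=(1,2)$, $y=(1,0)$.

Exactness here refers to the worst case over all admissible grids and gains. Our unstable grids can be large, with widely different line strengths and ratings, and a given grid may tolerate much more crosstalk. For dynamic fleets that satisfy only the weak form of (5), we rule out robust compatibility but do not decide compatibility itself. Line dynamics, inexact droop and bounded gains are not treated, and we do not know whether (10) is optimal for $\gamma>0$.

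## Appendix A. The linearized network response

We write $u_n=(x_n,y_n)^\top$ and $f_n=(\Delta\hat q_n,\Delta p_n)^\top$. From here on, the entries of $f_n$ are called $q_n$ and $p_n$. The network is a real matrix $H$ with $f=Hu$, and the devices impose $su=-\mathbf T(s)f$ with $\mathbf T=\bigoplus_nT_n$.

By a Schur complement, the characteristic polynomial of the Jacobian is the product of the Hurwitz characteristic polynomials of the device realizations and

$$
D(s)=\det\big(sI+\mathbf T(s)H\big).
$$

Define

$$
w_{nm}=B_{nm}V_n^\circ V_m^\circ\cos\theta_{nm},\qquad t_{nm}=\tan\theta_{nm},\qquad \mu_n=V_n^\circ(\alpha_n-\alpha_n^{\rm th}),
$$

and the linearized line flows $F_{nm}=w_{nm}[y_n-y_m+t_{nm}(x_n+x_m)]=-F_{mn}$. In the following sums, each line $e=(n,m)$ occurs once:

$$
\Phi=\sum_e\frac{|F_e|^2}{w_e},\qquad
\Psi=\sum_ew_e(1+t_e^2)|x_n-x_m|^2+\sum_n\mu_n|x_n|^2,
$$

$$
\zeta=\sum_e\bar F_e\,t_e(x_n+x_m),\qquad W=\sum_nf_n^\dagger u_n,\qquad\chi=\sum_n\bar p_nx_n.
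$$

The formula $W=\Phi+\Psi$ below is a form of the edge decompositions in [1], [3]. The bound involving $\chi$ is what we add.

**Lemma 5.** *If all $w_e>0$ and all $\mu_n\ge0$, then for every complex $u$ and $f=Hu$,*

$$
\sum_n\bar q_nx_n=\Psi+\zeta,\qquad\sum_n\bar p_ny_n=\Phi-\zeta,\qquad\chi=\sum_e\bar F_e(x_n-x_m),\tag{11}
$$

$$
W=\Phi+\Psi\ \ge\ 2|\chi|+\sum_n\mu_n|x_n|^2.\tag{12}
$$

*In particular, $H$ is symmetric and positive semidefinite. On an admissible grid, its kernel is spanned by the phase shift $u^0$ with $x=0$ and $y=\mathbf 1$.*

*Proof.* Differentiating the power flow equations gives $p_n=\sum_mF_{nm}$ and

$$
q_n=\Big(\alpha_nV_n^\circ+2(V_n^\circ)^2\sum_mB_{nm}\Big)x_n+\sum_mw_{nm}\big[t_{nm}(y_n-y_m)-x_n-x_m\big].
$$

Express $y_n-y_m$ through $F_{nm}$ and use $w_{nm}(1+t_{nm}^2)=B_{nm}V_n^\circ V_m^\circ/\cos\theta_{nm}$. This gives

$$
q_n=\mu_nx_n+\sum_m\big[t_{nm}F_{nm}+w_{nm}(1+t_{nm}^2)(x_n-x_m)\big].
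$$

Collecting the two ends of each line yields (11), and hence $W=\Phi+\Psi$. The inequality follows by summing

$$
2|F_e||x_n-x_m|\le|F_e|^2/w_e+w_e|x_n-x_m|^2.
$$

A real matrix whose quadratic form is real on complex vectors is symmetric. If all $\mu_n>0$, then $W=0$ forces $x=0$, and then $y_n=y_m$ on every line. ∎

## Appendix B. A homotopy lemma

**Lemma 6.** *Equip an admissible grid from a fleet satisfying (4). Consider the systems obtained by adding a common $h\ge0$ to all $\mu_n$ and multiplying all gains by a common $g\in(0,1]$. If none of them has an eigenvalue $j\Omega$ with $\Omega>0$, then all of them are stable.*

*Proof.* By Lemma 5, the adjugate of $H$ is a positive multiple of $u^0u^{0\top}$. Near the origin, $D(s)=\det\mathbf T(s)\,\det(H+s\mathbf T(s)^{-1})$. Hence $D'(0)$ is a positive multiple of

$$
u^{0\top}\mathbf T(0)^{-1}u^0=\sum_n\frac{a_n(0)}{\det T_n(0)}>0.
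$$

The zero eigenvalue is therefore simple for all $(h,g)$. The Jacobian is real and depends continuously on $(h,g)$, so the number of eigenvalues in the open right half-plane is constant. It suffices to find one stable system in the family.

Let $H_h$ be the network matrix after adding $h$, and consider the polynomial $\det(sI+\mathbf T(0)H_h)$ as $h\to\infty$. The matrix $\mathbf T(0)H_h/h$ converges to one whose nonzero eigenvalues are the $a_n(0)$. This accounts for $N$ roots $-h(a_n(0)+o(1))$. Dividing the $N$ amplitude rows by $h$ shows that

$$
h^{-N}\det\big(H_h+s\mathbf T(0)^{-1}\big)\to\det\Big(L+s\operatorname{diag}\frac{a_n(0)}{\det T_n(0)}\Big),
$$

where $L$ is the Laplacian with weights $w_e$. The limit has a simple root at zero and $N-1$ negative roots. We can thus fix $h$ so large that $2N-1$ roots lie in the open left half-plane.

Now let $g\to0$. All but $2N$ eigenvalues of the Jacobian converge to eigenvalues of the device realizations, which are stable. For the others, note that

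$$
g^{-2N}D(gs)=\det\big(sI+\mathbf T(gs)H_h\big)\to\det\big(sI+\mathbf T(0)H_h\big)
$$

locally uniformly. By Hurwitz's theorem, $2N-1$ of them lie in the open left half-plane for small $g$. The remaining one is zero. ∎

## Appendix C. Synthesis of networks

### A. Realizable forms

Fix $\theta_0\in(0,\pi/2)$. A *flat network* is a possibly disconnected grid with $V_n^\circ=1$, $|\theta_{nm}|\le\theta_0$ and $\mu_n\ge0$, together with a nonempty set of *terminal* buses, all with $\varphi_n^\circ=0$.

Its *reduced form* is the minimum of $u^\top Hu$ over the real states of the non-terminal buses. This is a quadratic form in the terminal states, and its matrix is a generalized Schur complement of $H$. A quadratic form in the states of finitely many buses is *realizable* if it is a limit of reduced forms.

**Lemma 7.** *Sums, positive multiples and limits of realizable forms are realizable. If $\mathcal E$ and $\mathcal S$ are realizable, then so are:*

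*(i) the minimum of $\mathcal E$ over the states of a proper subset of the buses;*

*(ii) the same minimum subject to $\mathcal S=0$, provided this constraint can be met for every state of the remaining buses.*

*Proof.* For sums, glue networks at their common terminals and add the $\mu_n$. For multiples, scale all $B_{nm}$ and $\mu_n$. Closure under limits is immediate.

For (i), let reduced forms $\mathcal E_k$ converge to $\mathcal E$. Let $\mathcal R$ be the form of a complete graph of unloaded unit lines on the terminals. The partial minimum of $\mathcal E_k+\varepsilon\mathcal R$ is a reduced form. It converges to that of $\mathcal E+\varepsilon\mathcal R$, because the eliminated block is positive definite. As $\varepsilon\downarrow0$, this decreases to the partial minimum of $\mathcal E$.

For (ii), apply (i) to $\mathcal E+M\mathcal S$ with $M\ge1$. Fix the remaining states and let $E$ be the constrained minimum. Minimizers satisfy $\mathcal E+\mathcal S\le E$ and $\mathcal S\le E/M$. They are therefore bounded modulo directions along which both forms are constant, and every limit point as $M\to\infty$ satisfies the constraint. Hence the minima converge to $E$. ∎

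**Lemma 8.** *For all $w>0$ and $K_1,K_2\in\mathbb R$, the following are realizable:*

*(i) $w\big[(x_1-x_2)^2+(y_1+K_1x_1-y_2-K_2x_2)^2\big]$;*

*(ii) every positive semidefinite form in the amplitude variables $x_n$ alone;*

*(iii) $w\big[(x_1-x_2)^2+(y_1-y_2+x_3)^2\big]$.*

*Proof.* (i) Take a path with all $\mu_n=0$ whose line angles repeat the pattern $(2\vartheta,-\vartheta,-\vartheta)$ $k$ times. Its two ends have the same nominal phase. By Lemma 5, its reduced form vanishes exactly when

$$
x_{\rm end}=x_{\rm start},\qquad y_{\rm end}=y_{\rm start}+Kx_{\rm start},\qquad K=2k(\tan2\vartheta-2\tan\vartheta).
$$

Every real $K$ is attained with $k$ large and $|\vartheta|\le\theta_0/2$. Use two such paths as constraints, from bus $1$ to a new bus $1'$ with $K=K_1$, and from bus $2$ to a new bus $2'$ with $K=K_2$. Join $1'$ and $2'$ by an unloaded line of susceptance $w$, and apply Lemma 7(ii).

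(ii) It suffices to realize $(\sum_{i=1}^rk_ix_i)^2$. For $r=1$, use $\mu_1$. For $r=2$, put $w=\varepsilon^2$, $K_1=k_1/\varepsilon$ and $K_2=-k_2/\varepsilon$ in (i), and let $\varepsilon\to0$.

For larger $r$, add buses $1',\dots,r'$ with the constraint $\sum_i(x_i-x_{i'})^2=0$, which is available by the case $r=2$. Join them cyclically by forms of type (i):

$$
\varepsilon^2\sum_i\Big[(x_{i'}-x_{(i+1)'})^2+\big(y_{i'}-y_{(i+1)'}+k_ix_{i'}/\varepsilon\big)^2\Big].
$$

The constrained minimum over the new buses is $\frac1r(\sum_ik_ix_i)^2+\varepsilon^2\sum_i(x_i-x_{i+1})^2$. Let $\varepsilon\to0$.

(iii) Let $K>0$. Add a bus $1'$ with the constraint $x_{1'}=x_1+x_3/K$, which is available by (ii). Join $1$ and $1'$ by a form of type (i) with weight $K$ and $K_1=K_2=-K$. Under the constraint, this form equals $x_3^2/K+K(y_1-y_{1'}+x_3)^2$. Join $1'$ and $2$ by an unloaded line of susceptance $w$. Minimizing over $y_{1'}$ gives

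$$
\frac{x_3^2}K+w\Big(x_1+\frac{x_3}K-x_2\Big)^2+\frac{wK}{w+K}(y_1-y_2+x_3)^2.
$$

Let $K\to\infty$. ∎

### B. Networks with a prescribed response

The next lemma is a converse to (6). Since network matrices are real, it uses three phase-shifted copies of the complex data. Let $\sigma=e^{2\pi j/3}$.

**Lemma 9.** *Let $u_i=(1,y_i)^\top$ and $f_i=(q_i,p_i)^\top$, $i=1,\dots,r$, be complex vectors such that $W=\sum_if_i^\dagger u_i$ is real and $W>2|\sum_ip_i|$. Then there is a realizable form on the $3r$ buses $(i,k)$, $k=0,1,2$, whose matrix maps $(\sigma^ku_i)_{i,k}$ to $(\sigma^kf_i)_{i,k}$.*

*Proof.* Put $P_1=\sum_ip_i$, and $P_i=p_i$ for $i\ge2$. Since $W>2|P_1|$, we can choose $w_i>0$ with

$$
E:=w_1+\sum_{i=1}^r|P_i|^2/w_i<W.
$$

Add a hub bus. The parent $\pi$ of $(1,k)$ is the hub, and the parent of $(i,k)$ for $i\ge2$ is $(1,k)$. For each $(i,k)$, add an auxiliary bus with amplitude variable $\xi_{ik}$. By Lemma 8(iii), the form

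$$
\sum_{i,k}w_i\big[(x_{ik}-x_{\pi})^2+(y_{ik}-y_{\pi}+\xi_{ik})^2\big]
$$

is realizable. Let $H_0$ be its matrix.

Define a complex state $U$ as follows. Bus $(i,k)$ has state $\sigma^ku_i$. The hub state and the auxiliary phase variables are zero. The $\xi_{ik}$ are determined by

$$
w_i(y_{ik}-y_\pi+\xi_{ik})=\sigma^kP_i.
$$

Then $U^\dagger H_0U=3E$. The phase entry of $H_0U$ is $\sigma^kp_i$ at bus $(i,k)$ and zero at the auxiliary buses. Both entries at the hub vanish, because $\sum_k\sigma^k=0$.

Let $Y$ equal $\sigma^kf_i$ at bus $(i,k)$ and zero at all other buses, and put $Z=Y-H_0U$. Then $Z$ has only amplitude entries, and

$$
Z^\dagger U=3(W-E)>0,\qquad Z^\top U=0.
$$

The second identity holds because both vectors scale with $\sigma^k$ on the $k$-th copy and $\sum_k\sigma^{2k}=0$. The matrix

$$
H_1=\frac{ZZ^\dagger+\bar ZZ^\top}{Z^\dagger U}
$$

is real, positive semidefinite and supported on amplitude variables. It is realizable by Lemma 8(ii), and $H_1U=Z$.

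Thus $(H_0+H_1)U=Y$. Since $Y$ vanishes at the hub and the auxiliary buses, the Schur complement that eliminates them has the required property. It is realizable by Lemma 7(i). ∎

### C. From realizable forms to grids

**Lemma 10.** *Let $\hat H$ be the matrix of a realizable form on at least two buses, and equip these buses from $\mathcal F$. Suppose that $\det(sI+\mathbf T(s)\hat H)$ vanishes at a point $s_0$ with $\Re s_0>0$, and that $T_*(s_0)$ is invertible for some $T_*\in\mathcal F$. Then some admissible flat network, equipped from $\mathcal F$ at all buses, has an eigenvalue with positive real part.*

*Proof.* The determinant is not identically zero, because $\mathbf T$ is proper. Choose a closed disc about $s_0$ in the open right half-plane such that $T_*$ is invertible on it and the determinant has no zero on its boundary.

Take a flat network whose reduced matrix is close to $\hat H$, and discard components without terminals. If it is disconnected, join its terminals by weak unloaded lines. Raise every $\mu_n$ slightly. As these nonnegative additions tend to zero, the reduced form decreases to the original one. We thus obtain admissible grids with reduced matrices arbitrarily close to $\hat H$. By Lemma 5, their interior blocks $H_{\rm ii}$ are positive definite.

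Give each interior bus the device $gT_*$. Eliminating the interior states leaves the terminal response

$$
H_{\rm tt}-H_{\rm ti}\big(H_{\rm ii}+(s/g)\,I\otimes T_*(s)^{-1}\big)^{-1}H_{\rm it}.
$$

As $g\to\infty$, this converges to the reduced matrix uniformly on the disc. By Rouché's theorem, for a close enough approximation and large $g$, the closed-loop equations have a nonzero solution at some $s$ in the disc. ∎

## Appendix D. Proof of Proposition 1

### A. Sufficiency

Suppose that $j\Omega u=-\mathbf T(j\Omega)f$ and $f=Hu$, with $\Omega>0$ and $u\ne0$. Then $f\neq0$. For every multiplier, (3) and Lemma 5 give

$$
\Re\sum_nf_n^\dagger\Pi T_nf_n=-\Omega\,\Re\big[je^{-j\psi}(W+\kappa\chi)\big]\le-\Omega\sin\psi\,\big(W-2|\chi|\big)\le0.\tag{13}
$$

This contradicts (5). The argument applies to all admissible grids and all gains, so Lemma 6 proves (a).

### B. Necessity

Put the same $T$ at both ends of an unloaded line, with $V_n^\circ=1$, $B_{12}=1/2$ and $\alpha_n=1$. Separating common and differential modes gives

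$$
D(s)=s\,\big(s+a(s)\big)\det\big(sI+T(s)\operatorname{diag}(2,1)\big).
$$

The last two factors are positive for large real $s$. If $T$ violates (4), one of them has a root in $[0,\infty)$, so the grid is not stable.

Now assume (4), and suppose that the weak form of (5) fails at $\Omega$. For $T\in\mathcal F$ and $f=(q,p)^\top$, put

$$
u=(x,y)^\top=-T(s)f/s,\qquad v(T,f,s)=(f^\dagger u,\ \bar px)\in\mathbb C^2.
$$

Let $\mathcal N=\{(W,\chi)\in\mathbb C^2:W\in\mathbb R,\ W>2|\chi|\}$. We claim that the vectors $v(T,f,j\Omega)$, together with $-\mathcal N$, generate $\mathbb C^2$ as a convex cone.

If they do not, some nonzero functional $\Re(\lambda_1W+\lambda_2\chi)$ is nonnegative on $\mathcal N$ and nonpositive on all $v(T,f,j\Omega)$. The first property means $|\lambda_2|\le2\Re\lambda_1$. After rescaling, we can therefore write $\lambda_1=je^{-j\psi}$ and $\lambda_2=\kappa\lambda_1$, with $(\psi,\kappa)$ as in (3). The second property then reads $\Re f^\dagger\Pi T(j\Omega)f\ge0$ for all $T$ and $f$. This is the weak form of (5), a contradiction.

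Finitely many of these vectors already generate $\mathbb C^2$, and we include at least one from $-\mathcal N$. Equivalently, the origin is interior to their convex hull, a property that survives small perturbations. Move $j\Omega$ to a nearby $s_0$ with $\Re s_0>0$ at which all members of $\mathcal F$ are invertible. This is possible because, by (4), no $\det T$ vanishes identically. Then perturb the chosen vectors $f_i$ so that all $x_i\ne0$.

Some combination of the perturbed vectors with strictly positive coefficients vanishes. Hence there are $\ell_i>0$ and $T^{(i)}\in\mathcal F$ with

$$
\sum_i\ell_i\,v(T^{(i)},f_i,s_0)\in\mathcal N.
$$

Set $\tilde u_i=u_i/x_i$, $\tilde f_i=\ell_i\bar x_if_i$ and $g_i=1/(\ell_i|x_i|^2)$. The pairs $(\tilde u_i,\tilde f_i)$ satisfy the hypothesis of Lemma 9, and

$$
s_0\tilde u_i=-g_iT^{(i)}(s_0)\tilde f_i.
$$

Let $\hat H$ be the matrix from Lemma 9, and give bus $(i,k)$ the device $g_iT^{(i)}$. Then $s_0I+\mathbf T(s_0)\hat H$ annihilates $(\sigma^k\tilde u_i)_{i,k}$. Lemma 10 proves (b).

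### C. Robust compatibility

The multipliers form a compact set, with $\|\Pi\|\le3$ and $\|\Pi^{-1}\|\le3$. Therefore

$$
m(\Omega)=\max_\Pi\min_{T\in\mathcal F}\lambda_{\min}\operatorname{Her}\big(\Pi T(j\Omega)\big)
$$

is continuous on $[0,\infty]$. If (4) holds and $m>0$ on $[0,\infty]$, both conditions survive small perturbations. Part (a) then gives robust compatibility.

Conversely, let $\mathcal F$ be robustly compatible with radius $\varepsilon$. Then (4) holds by (b). Fix $\Omega\in(0,\infty)$ and consider the fleet of all matrices

$$
T\pm\varepsilon E,\qquad T\pm\varepsilon\,\frac{\Omega-s}{\Omega+s}\,E,
$$

where $T\in\mathcal F$ and $E$ is one of the four matrix units. This fleet is compatible, so by (b) it satisfies the weak form of (5) at $\Omega$, with some $\Pi$. The perturbations take the values $\pm\varepsilon E$ and $\pm j\varepsilon E$ there. Hence, for all $T\in\mathcal F$ and all $f$,

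$$
\Re f^\dagger\Pi T(j\Omega)f\ge\frac\varepsilon{\sqrt2}\max_E|f^\dagger\Pi Ef|=\frac{\varepsilon}{\sqrt2}\|\Pi^\dagger f\|_\infty\|f\|_\infty\ge\frac\varepsilon9\|f\|_2^2.
$$

Thus $m\ge\varepsilon/9$ on $(0,\infty)$, and by continuity on $[0,\infty]$. ∎

## Appendix E. Proofs of Propositions 2–4

### A. Proof of Proposition 2

Condition (4) is necessary by Proposition 1(b), so assume it. For real $T$, the upper left entry of $\operatorname{Her}(\Pi T)$ is $a\cos\psi$, and expanding the determinant gives

$$
4\det\operatorname{Her}(\Pi T)=4\cos^2\psi\,\det T-|b-c-\kappa a|^2.\tag{14}
$$

If the fleet is compatible, some multiplier makes (14) nonnegative for all $T$. Then $z=\Re\kappa/2$ satisfies $\cos^2\psi\le1-z^2$, so it lies in every $\mathcal I(T)$.

Conversely, let $z$ lie in every $\mathcal I(T)$, and put $\kappa=2z$ and $\psi=\arcsin|z|$. If $|z|<1$, then (14) gives $\operatorname{Her}(\Pi T)\succeq0$. If $|z|=1$, then $b=c+\kappa a$, so $\Pi T$ is $-j$ times a real symmetric matrix and $\operatorname{Her}(\Pi T)=0$.

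Suppose that $u$ is a mode at $j\Omega$, $\Omega>0$. Then equality holds throughout (13). There are two cases.

- If $z\ne0$, then $W=2|\chi|$. By (12), $x=0$, so $\chi=0$ and $W=0$.
- If $z=0$, each $f_n$ lies in the kernel of the nonzero real matrix $\operatorname{Her}T_n$. It is thus a complex multiple of a real vector. This gives $f_n^\dagger T_nf_n=0$, and again $W=0$.

In both cases $f=Hu=0$, and hence $u=0$. Lemma 6 proves compatibility.

The discriminant of the quadratic inequality (7) is $16\det T\,[4a(a+d)-(b+c)^2]$, which gives (8).

Finally, suppose that only the last inequality in (8) fails. Take the form of Lemma 8(i) with $w=1$, $K_1=K=-(b+c)/(2a)$ and $K_2=0$. Its diagonal block at bus 1 satisfies

$$
\hat H_{11}=\begin{bmatrix}1+K^2&K\\K&1\end{bmatrix},\qquad\operatorname{tr}(T\hat H_{11})=a+d-\frac{(b+c)^2}{4a}<0.
$$

With $g_1=1$ and $g_2\to0$, the characteristic polynomial tends to $s^2\det(sI+T\hat H_{11})$, which has a root with positive real part. The form is a limit of reduced forms of paths, obtained by letting the susceptances on the two constraint paths tend to infinity. Lemma 10 adds no lines to a connected network, so it yields an unstable path. ∎

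### B. Proof of Proposition 3

Here $c=0$, $d(s)=k/(1+\tau s)$ and $b=\beta d$, so (4) holds. For $\Omega>0$, write

$$
Z=a/d(j\Omega)=\Lambda(1+j\Omega\tau)=|Z|e^{j\phi},\qquad 0<\phi<\pi/2.
$$

The substitution $f=(h_1-\beta h_2,\ Zh_2)^\top$ gives $Tf=ah$ and

$$
\tfrac1a\Re f^\dagger\Pi Tf=\cos\psi\,|h_1|^2+|Z|\cos(\phi+\psi)\,|h_2|^2+\Re\big[e^{-j\psi}(\kappa\bar Z-\beta)\bar h_2h_1\big].
$$

This form is positive semidefinite exactly when $\psi\le\pi/2-\phi$ and $|\beta-\kappa\bar Z|\le2\sqrt r$, where $r=|Z|\cos\psi\cos(\phi+\psi)$. Over this range of $\psi$, the quantity $r$ decreases from $\Lambda$ to $0$. A suitable $\kappa$ exists exactly when

$$
|\beta|\le2\sqrt r+2|Z|\sin\psi.\tag{15}
$$

If $r>0$ and (15) is strict, the form can be made positive definite.

The identity $\Lambda=r+|Z|\sin\psi\sin(\phi+\psi)$ gives

$$
\Lambda-r\le|Z|\sin\psi\le(\Lambda-r)/\sin\phi.
$$

The maximum of $2(\sqrt r+\Lambda-r)$ over $[0,\Lambda]$ is $\beta^*$, attained at $r=\min(\Lambda,1/4)>0$. If $|\beta|<\beta^*$, the lower estimate gives (5) for all $\Omega\in(0,\infty)$. If $|\beta|>\beta^*$, the upper estimate shows that (15) fails for every $\psi$ once $\Omega$ is large, since $\sin\phi\to1$. Parts (a) and (b) of Proposition 1 complete the proof. ∎

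### C. Proof of Proposition 4

Rescale the gains so that $a=1$, and let $\delta=d-bc>0$. Condition (10) persists along the homotopy of Lemma 6, so it suffices to exclude a nonzero mode at $j\Omega$, $\Omega>0$.

Such a mode satisfies $u_n=j(g_n/\Omega)Tf_n$. Put $G=\sum_n(g_n/\Omega)f_nf_n^\dagger$. If all $p_n$ vanish, then $W=jG_{11}$ is real, which forces $f=0$ and $u=0$. We can therefore normalize $G_{22}=1$, and we have $\Phi>0$.

With $\eta=G_{12}$, we have $G_{11}\ge|\eta|^2$, and (11) gives

$$
\chi=j(\eta+b),\qquad\Phi-\zeta=j(c\eta+d),\qquad\Psi+\zeta=j(G_{11}+b\bar\eta).
$$

Since $\Phi$ and $\Psi$ are real, it follows that

$$
\zeta+c\chi=\Phi-j\delta,\qquad\Phi+\Psi=(b-c)\Im\eta,\qquad G_{11}+(b+c)\Re\eta+d=0.\tag{16}
$$

Consider $S=\Phi\Psi+|\zeta|^2+(b+c)\Re(\zeta\bar\chi)+d|\chi|^2$. By (16),

$$
\begin{aligned}
S&=\Phi\Psi+\delta|\chi|^2+\Re\big[\overline{(\zeta+c\chi)}\,(\zeta+b\chi)\big]\\
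&=\delta\big[\delta+|\eta+b|^2-(b-c)\Re(\eta+b)\big]\\
&=\delta\big(|\eta|^2-G_{11}\big)\le0.
\end{aligned}
$$

On the other hand, $x\ne0$, since otherwise $\zeta=\chi=0$, contrary to the first identity in (16). Condition (10) reads $\mu_n>2\gamma\sum_mw_{nm}t_{nm}^2$, so

$$
\Psi>\sum_ew_e|x_n-x_m|^2+\gamma\sum_ew_et_e^2|x_n+x_m|^2.
$$

The Cauchy–Schwarz inequality gives $\Phi\Psi>|\chi|^2+\gamma|\zeta|^2$. Hence

$$
S>(1+\gamma)|\zeta|^2-|b+c|\,|\zeta||\chi|+(1+d)|\chi|^2\ge0,
$$

where the last step uses $(b+c)^2\le4(1+\gamma)(1+d)$. This is a contradiction. ∎

## References

[1] J. Niehues, R. Delabays, A. Büttner and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832.

[2] Z. Wang, S. Chatterjee, S. Geng, R. Pates and E. Mallada, "Decentralized stability certificates in IBR-dominated grids: The role of the network state," arXiv:2607.01643.

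[3] I. Bačić, J. Niehues, P. C. Böttcher, C. Dieball, L. Rydin Gorjão, A. Benigni, F. Hellmann and D. Witthaut, "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260.

[4] V. Häberle, X. He, L. Huang, F. Dörfler and S. Low, "Decentralized parametric stability certificates for grid-forming converter control," arXiv:2503.05403.

[5] W. Chen, D. Wang, S. Z. Khong and L. Qiu, "A phase theory of multi-input multi-output linear time-invariant systems," *SIAM J. Control Optim.*, vol. 62, 2024.

[6] L. Huang, D. Wang, X. Wang, H. Xin, P. Ju, K. H. Johansson and F. Dörfler, "Gain and phase: Decentralized stability conditions for power electronics-dominated power systems," *IEEE Trans. Power Syst.*, vol. 39, 2024.

[7] D. Cifelli and A. Anta, "Decentralized small gain and phase stability conditions for grid-forming converters: Limitations and extensions," arXiv:2510.20544.

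[8] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[9] P. Vorobev, S. Chevalier and K. Turitsyn, "Decentralized stability rules for microgrids," in *Proc. American Control Conference*, 2019.

[10] A. Gorbunov, Y. Chen, J. Bialek, B. Chaudhuri, J. Ma, G. Verbič and P. Vorobev, "Systematic SDP search for decentralized stability certificates," arXiv:2610.02904.

[11] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[12] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[13] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[14] A. Ringh, X. Mao, W. Chen, L. Qiu and S. Z. Khong, "Gain and phase type multipliers for feedback robustness," arXiv preprint, 2022.

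[15] G. W. Milton and P. Seppecher, "Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency," *Proc. R. Soc. A*, vol. 464, 2008.

[16] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch and T. Sezi, "Conditions for stability of droop-controlled inverter-based microgrids," *Automatica*, vol. 50, 2014.
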